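# Limits of Common Information Compression in Stochastic Zero-sum Games with Competing Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative team problems, the common information can be replaced by a belief. Kartik, Nayyar and Mitra asked whether this extends to zero-sum games between teams, and proved that it does for a team that alone controls the belief. We study how far *any* statistic can compress the common information. Our games have horizon $T$, possibly time-varying dynamics, fixed finite alphabets, total cost in $[0,1]$, and at most $d$ joint values of the state and private information. At fixed accuracy, $O(T^{1-2/(d+1)})$ bits of memory always suffice. For $d\ge33$, some games need $\Omega(T^{1-32/d})$ bits at accuracy $1/5$. The lower bound holds for a lone attacker facing two teammates: one has only public information, and the other sees the state but can only broadcast one costless bit per period. In this signaling model the upper value can be approximated in polynomial time. Approximating the lower value, which is the value when the teammates share secret randomness, is PSPACE-complete with 33 states. Finally, with $b$ possible signals, logarithmic memory suffices for the attacker in all such games, at every inverse-polynomial accuracy, if and only if $b=1$ or $b\ge d$.

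## I. Introduction

The common information approach [2] solves a cooperative team problem by replacing the growing public history with the common information belief (CIB). This is the conditional distribution of the state and the players' private information. If these variables take boundedly many values, the dimension of the CIB does not grow with the horizon. Rounding it gives near-optimal strategies with logarithmic memory and a polynomial-time approximation of the optimal cost.

Kartik, Nayyar and Mitra [1] investigate the same approach for zero-sum games between teams. Their CIB based dynamic programs bound the upper and lower values. When one team alone controls the CIB, they also obtain that team's optimal strategy. Their main example concerns signaling and secrecy: an informed player signals to an uninformed defender while an attacker listens. They characterize the team's min-max strategy, but not the attacker's max-min strategy. They also expect their approach to extend to teams with shared secret randomness [1, Remark 3].

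It is natural to hope that a somewhat larger statistic would handle the remaining cases. We show that it cannot, already in their signaling model. An attacker who commits to a strategy does not know the code that the teammates will use. The same public history may then mean many different things to the defender, and the attacker must be prepared for each of them. As the number of states grows, the memory this requires approaches linear growth in $T$.

*a) Related Work on Games:* The bounds in [1] build on the two-player analysis in [3]. For several two-player models, dual games give the uninformed player a sufficient statistic of fixed dimension [4], [5]. Tang et al. [6] show that CIB based equilibria need not exist, and [7] asks whether some other strategy-dependent compression always preserves an equilibrium. These counterexamples concern a particular statistic. Our lower bounds cover all statistics and allow approximation, in the setting where a team may deviate jointly. Memory in games with an observed state is studied in [8]. The hardness results for team games in [9], [10] and for POMDPs in [11] let the hidden or private information grow with the instance. Here it is fixed.

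We borrow several ideas. Checking a quantified formula at a hidden index goes back to [11], and finite-state verification with competing provers appears in [12]. Testing equality with a constant-size message and a small bias is familiar from [13]. Lemma 2 is the standard lower bound for the index problem [14]. The upper bound combines Bronshtein's entropy estimate [15] with a quantization of continuation guarantees, an idea used for vector payoffs in [16].

*b) Contributions:* All results concern fixed finite alphabets, normalized costs and possibly time-varying dynamics. (i) For the general model of [1], near-optimal strategies need only $O(T^{1-2/(d+1)})$ bits. (ii) With a binary signal and $d\ge33$ states, the attacker may need $\Omega(T^{1-32/d})$ bits at constant accuracy. The worst-case exponent is therefore $1-\Theta(1/d)$. (iii) In the signaling model, approximating the lower value is PSPACE-complete with 33 states, although the upper value is tractable. (iv) We identify exactly which signal alphabets allow the attacker logarithmic memory at inverse-polynomial accuracy. Three states and a binary signal already rule it out.

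*c) Notation:* Upper case letters usually denote random variables, and $Z_{s:t}$ stands for $(Z_s,\dots,Z_t)$. Distances between distributions are measured in $\ell_1$, and $\|\cdot\|$ is the Euclidean norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the alphabet sizes. Throughout, $0<\epsilon\le1/2$.

## II. Problem Formulation

We use the game $\mathscr G$ of [1] in its equivalent prescription form [1, Lemma 4]. Two teams play at times $t=1,\dots,T$. Team 1 minimizes the expected total cost and Team 2 maximizes it.

*a) Information Structure:* Let $\omega_t$ consist of the system state and all private information. It takes at most $d$ values, and $\omega_1$ has a known distribution $\pi_1$. The common information at time $t$ is $Z_{2:t}$, whose increments lie in a finite set $\mathcal Z$.

A team's *prescription* tells each member how to randomize its action given its private information. We write $\beta$ for a prescription of Team 1 and $\gamma$ for one of Team 2. The law of $(\omega_{t+1},Z_{t+1})$ and the expected stage cost are functions of $(t,\omega_t,\beta,\gamma)$. Neither team observes the other's prescription.

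**Assumption 1.** The stage cost satisfies $0\le c_t\le\bar c_t$, where $\sum_t\bar c_t\le1$.

This normalization covers average, discounted and terminal costs.

*b) Strategies and Values:* A strategy $g^i$ maps each common history to a prescription for Team $i$. With $J$ denoting the expected total cost, the upper and lower values are
$$S^u=\min_{g^1}\max_{g^2}J(g^1,g^2),\qquad S^l=\max_{g^2}\min_{g^1}J(g^1,g^2).$$
The *guarantee* of a strategy is its expected cost against a best reply. A strategy is *$\epsilon$-optimal* if its guarantee is within $\epsilon$ of $S^u$ (for Team 1) or $S^l$ (for Team 2).

**Definition 1.** A strategy *uses $m$ bits* if its prescription at time $t$ depends only on $t$ and a register $\Sigma_t\in\{0,1\}^m$, and $\Sigma_{t+1}$ is obtained from $(t,\Sigma_t,Z_{t+1})$.

These rules may depend on the game in any way, and best replies are unrestricted. Our upper bounds use deterministic updates, which every teammate can compute. Our lower bounds concern a single player and allow randomized updates of a hidden register.

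## III. Compressing the Common Information

We first record the quantitative content of the positive result in [1].

**Proposition 1** (Proof in App. I). *Fix the alphabets. Suppose that the CIB update does not depend on the prescriptions of Team $i$'s opponent [1, Assumption 2]. Then Team $i$ has an $\epsilon$-optimal strategy that uses $O(\log(T/\epsilon))$ bits. Its optimal guarantee can be computed to within $\epsilon$ in time polynomial in the input length and $1/\epsilon$.*

In computational statements, the input lists rational transition probabilities and costs for each time. Without the assumption on the CIB, sublinear memory is still enough.

**Theorem 1** (Proof in App. I). *Let $d\ge2$. In every game $\mathscr G$ satisfying Assumption 1, each team has an $\epsilon$-optimal strategy that uses*
$$O\big((T/\epsilon)^{1-2/(d+1)}\big)$$
*bits. The constant depends only on $d$ and $|\mathcal Z|$.*

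The register stores a recent block of common observations, together with an approximation of what the strategy guarantees at every possible belief.

## IV. A Special Case: One Player Signals

A *signaling game* has $d$ states and $b$ possible signals. Team 1 consists of a *signaler* and a *defender*. Team 2 is a single *attacker*. Period $t$ proceeds as follows.

1. The signaler observes the state $X_t$ and announces a signal $M_t$.
2. The defender and attacker simultaneously choose $U_t\in\mathcal U$ and $A_t\in\mathcal A$.
3. An unobserved cost $c_t(X_t,U_t,A_t)$, satisfying Assumption 1, is incurred.
4. The next state and an observation $Y_t\in\mathcal Y$ are drawn from a law depending on $(t,X_t,U_t,A_t)$.

The increment $Z_{t+1}=(M_t,U_t,A_t,Y_t)$ is public, and all players have perfect recall. The signal enters neither the cost nor the dynamics.

Splitting each period into two stages and appending $Y_t$ to the state gives an instance of the game $\mathscr H$ in [1, Section V]. By Lemma 3 and Section IV of [1], Proposition 1 applies to Team 1.

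Against a fixed attacker, Team 1 has a deterministic best reply in which the signal depends only on the public history and the current state. Indeed, once the other two strategies are fixed, the signaler faces a Markov decision process with that pair as its state. Thus the attacker's problem has the form of Section II with $\omega_t=X_t$, where prescriptions also specify the responses to the current signal.

**Remark 1** (Shared Randomness). A shared secret seed lets Team 1 mix over its deterministic strategies. Mixing cannot improve a best reply, so it does not change any guarantee of the attacker. By the minimax theorem and Kuhn's theorem, the game with a shared seed has a value, equal to $S^l$.

### A. Memory of Max-min Strategies

**Theorem 2** (Proof in App. III). *For every $d\ge33$ there is $c_d>0$ with the following property. For all large $T$, there is a time-varying signaling game with horizon $T$, $d$ states, $b=2$, $|\mathcal U|=8$ and $|\mathcal A|=|\mathcal Y|=3$ in which $S^l\ge0.49$, but every attacker strategy using at most*
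$$c_d\,T^{1-32/d}$$
*bits has guarantee at most $0.26$.*

In these same games, the team's min-max problem needs only $O(\log T)$ bits at constant accuracy.

The construction has three ingredients. First, the teammates secretly select one of $n$ public bits by reversing the meaning of one signal. The state then records a random token. The token has few possible values, but its *distribution* identifies the selected position. Second, the signaler cannot afford to tell the defender the token, because the channel is needed for another task. Third, testing the token leaks a little information to the attacker unless the attacker misreports the selected bit. Over many rounds, an attacker who remembers the bits learns a hidden parameter, while a forgetful attacker learns nothing.

**Remark 2** (Finite-dimensional Statistics). One real number can encode an entire history, so a bound on dimension needs a stability requirement. Call a recursively updated statistic in $[0,1]^D$ *stable* if rounding it to mesh $\delta$ in every period worsens the guarantee by at most $\delta T^{O(1)}$. The CIB in Proposition 1 is stable. A stable statistic can be stored in $O(D\log T)$ bits at constant accuracy. Hence any stable statistic supporting an optimal attacker strategy in Theorem 2 has dimension $\Omega(T^{1-32/d}/\log T)$.

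### B. Computing the Upper and Lower Values

**Theorem 3** (Proof in App. III). *For time-varying signaling games with fixed alphabets, $S^l$ can be computed to within $\epsilon$ in space polynomial in the input length and $1/\epsilon$. For $d=33$ and the other alphabets of Theorem 2, it is PSPACE-hard to distinguish $S^l\ge0.49$ from $S^l\le0.26$.*

By Remark 1, this limits any extension of [1] to shared randomness. Unless P = PSPACE, no dynamic program that can be approximately solved in polynomial time for fixed alphabets gives the value of that game.

### C. The Size of the Signal Alphabet

The last result locates the boundary of logarithmic memory.

**Theorem 4** (Proof in App. IV). *Fix $d$ and $b$.*

*(i) If $b=1$ or $b\ge d$, then in every signaling game the attacker has an $\epsilon$-optimal strategy that uses $O(\log(T/\epsilon))$ bits.*

*(ii) If $2\le b<d$, there is a constant $C$ with the following property. For all large $T$, some time-varying signaling game with $|\mathcal U|=2b$ and $|\mathcal A|=|\mathcal Y|=2$ requires $\Omega(\sqrt T)$ bits in every $T^{-C}$-optimal attacker strategy.*

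At the two extremes, the defender is told either nothing or everything. In between, the team must choose what to communicate, and the attacker cannot see this choice.

## V. Conclusions

With fixed alphabets and time-varying dynamics, the worst-case memory for near-optimal play between teams is $T^{1-\Theta(1/d)}$ bits. In the signaling model of [1], the team's problem has logarithmic memory and a polynomial-time approximation. The attacker's problem can require polynomial memory and is PSPACE-complete. We have not determined the constant in the exponent, and our lower bounds do not address time-homogeneous dynamics.

## Appendix I. Guarantee Functions and Proofs of Theorem 1 and Proposition 1

Replacing $c_t$ by $\bar c_t-c_t$ exchanges the teams, so it suffices to treat Team 2.

A *continuation strategy* $g$ at time $t$ maps $Z_{t+1:s}$ to a prescription for every $s\ge t$. Let $\phi_g(\pi)$ be its guarantee for the costs from time $t$ onward when $\omega_t\sim\pi$. This is a minimum of linear functions with coefficients in $[0,1]$, so it is concave and 1-Lipschitz.

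Suppose that $g$ first plays $\gamma$ and continues with $g_z$ after the increment $z$. Team 1 chooses its own continuation separately for each $z$. Therefore
$$\phi_g(\pi)=\min_\beta\Big[c_t(\pi,\beta,\gamma)+\sum_z\mathbb P(z)\,\phi_{g_z}(\pi_z)\Big].\tag{1}$$
Here the expected cost, the probability $\mathbb P(z)$ and the posterior $\pi_z$ of $\omega_{t+1}$ are computed from $(\pi,\beta,\gamma)$.

**Lemma 1.** *Suppose that at each time there is a set of at most $2^H$ continuation strategies in which every continuation strategy $g$ has a representative $g'$ with $\phi_{g'}\ge\phi_g-\delta$. Then for every integer $L\ge1$ there is a strategy that uses $\lceil H\rceil+(L-1)\lceil\log_2|\mathcal Z|\rceil$ bits and has guarantee at least $S^l-\delta T/L$.*

*Proof.* Fix a representative for each continuation strategy, and start from a max-min strategy. Successively at times $L+1,2L+1,\dots$, replace the continuation after every common history by its representative. By backward induction in (1), the replacements at one time lower the guarantee by at most $\delta$. There are at most $T/L$ such times.

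Within a block, play is determined by the representative chosen at its start and the increments observed since then. These data and the block's last increment also determine the next representative. The register stores them. ∎

### A. Proof of Theorem 1

Bronshtein's theorem [15] says that a uniformly bounded and uniformly Lipschitz family of convex functions on $[0,1]^k$ can be covered by $\exp(C\delta^{-k/2})$ sup-norm balls of radius $\delta\le1$. The constant $C$ depends only on $k$ and the two bounds.

In the first $d-1$ coordinates of $\pi$, each $-\phi_g$ is a maximum of affine functions with bounded coefficients. It therefore extends to such a function on $[0,1]^{d-1}$. Cover these functions by balls of radius $\delta/2$ and choose one strategy for each nonempty ball. Lemma 1 then applies with $H=O(\delta^{-(d-1)/2})$. If $\delta\ge1$, a single representative suffices.

Take $L=\lceil(T/\epsilon)^{(d-1)/(d+1)}\rceil$ and $\delta=\epsilon L/T$. The loss is at most $\epsilon$, and both $H$ and $L$ are $O((T/\epsilon)^{(d-1)/(d+1)})$. ∎

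### B. Proof of Proposition 1

By [1, Theorems 2 and 4], with the teams exchanged, $S^l=V_1(\pi_1)$, where $V_{T+1}=0$ and
$$V_t(\pi)=\max_\gamma\min_\beta\Big[c_t(\pi,\beta,\gamma)+\sum_z\mathbb P(z)V_{t+1}(\pi_z)\Big].$$
Each $V_t$ is the lower value of the expanded game of [1] started at time $t$. It is thus a max-min of linear functions with coefficients in $[0,1]$. Both $V_t$ and its homogeneous extension are 1-Lipschitz.

Round beliefs with error at most $\delta$ to a grid of $O(\delta^{-d})$ points. At a grid point, play a maximizing $\gamma$, observe $z$, and store the rounding of $\pi_z$. This is possible because $\pi_z$ does not depend on $\beta$. By (1) and the Lipschitz bounds on $\phi_g$ and $V_t$, each rounding loses at most $2\delta$. Taking $\delta=\epsilon/(2T)$ proves the memory bound.

Restricting prescriptions to a grid as well changes each step of the recursion by $O(\delta)$. With $\delta$ a small multiple of $\epsilon/T$, backward induction on these grids takes polynomial time. ∎

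## Appendix II. A Signaling Game Built from a Formula

Both memory lower bounds use the following standard fact.

**Lemma 2.** *Let $B_1,\dots,B_n$ be independent fair bits, and let $\Sigma$ take at most $2^{n/8}$ values. If each $B_i$ is estimated by a randomized function of $\Sigma$, the average error probability exceeds $1/4$.*

*Proof.* Let $\bar e$ be the average error and $h_2$ the binary entropy. Fano's inequality and concavity give
$$7n/8\le H(B_{1:n}\mid\Sigma)\le\sum_iH(B_i\mid\Sigma)\le n\,h_2(\bar e).$$
But $h_2(e)<7/8$ for $e\le1/4$. ∎

### A. Game Model

Let $\Phi$ be a quantified Boolean formula with variables $x_1,\dots,x_n$, quantified in that order. Its matrix is a conjunction of $r$ clauses with three literals each, repetitions allowed. Fix integers $k,N\ge1$ and put
$$q=\lceil(2n)^{1/k}\rceil,\qquad\eta=\frac1{4kq^2},\qquad R=\frac{10}{\eta^2},\qquad p=\frac1{100R}.$$

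*a) Tokens:* Assign distinct vectors $v_\lambda\in\{0,1/q,\dots,(q-1)/q\}^k$ to the $2n$ literals. A *token* is an element $s\in\{0,\dots,k+1\}$. Define a distribution on tokens by
$$\mu_\lambda(s)=\frac{v_\lambda(s)}{2k}\quad(1\le s\le k),\qquad\mu_\lambda(k+1)=\frac{\|v_\lambda\|^2}{2k},$$
with the remaining mass at $0$. Define also
$$4k\,f_\lambda(s)=\|v_\lambda\|^2+\begin{cases}0&s=0,\\-4k\,v_\lambda(s)&1\le s\le k,\\2k&s=k+1.\end{cases}$$
Then $|f_\lambda|\le1$, and
$$\sum_s\mu_\lambda(s)f_{\lambda'}(s)=\frac{\|v_\lambda-v_{\lambda'}\|^2}{4k}.\tag{2}$$
This quantity is $0$ if $\lambda=\lambda'$ and at least $\eta$ otherwise.

*b) States:* There is an absorbing state $\dagger$. Every other state has four components:

- a sign $\theta\in\{\pm1\}$, chosen uniformly at the start and never changed;
- a flag $G\in\{0,1\}$, initially $0$;
- a key $K_t$, which is a fresh fair bit in every period;
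- a slot that is initially empty and can hold one token.

This gives $8(k+3)+1=8k+25$ states.

*c) Actions:* The signal is one bit. The defender chooses an *echo* bit $E_t$ and one of four moves. The attacker has three moves. When a period calls for fewer choices, the extra moves duplicate existing ones.

*d) Dynamics:* There are $N$ rounds. Each has $n$ assignment periods followed by $r$ clause periods. The first rule below overrides the others.

1. If a token is present and $E_t\ne K_t$, the state moves to $\dagger$.
2. In assignment period $i$, the attacker sets $x_i$ if it is existential, and the defender sets it otherwise. If the slot is empty and $E_t\ne K_t$, a token is drawn from $\mu_\lambda$. Here $\lambda$ is the literal of $x_i$ that has just become *false*.
3. In clause period $j$, the attacker names a literal of clause $j$. The defender names a literal of that clause or passes. If a token $s$ is present and both name the same literal $\lambda'$, a *test* occurs. The observation $Y_t$ is then a sign with mean $\theta f_{\lambda'}(s)$. Independently, $G$ is set to $1$ with probability $p$ and is otherwise unchanged. The token is removed.
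4. Any remaining token is removed at the end of the round.

In periods without a test, $Y_t=0$.

*e) Cost:* In one final period the attacker guesses $\theta$. The only cost is incurred there. It is $1$ in state $\dagger$. In other states it is $0$ if $G=1$ and the guess is wrong, and $1/2$ otherwise.

### B. The Attacker's Strategy

**Lemma 3.** *If $\Phi$ is true, then $S^l\ge0.49$ for every $N$.*

*Proof.* In each round, the attacker follows a deterministic winning strategy for $\Phi$ and names a true literal in every clause. Its final guess is the sign of the sum of the first $R$ nonzero observations. It guesses $+1$ in case of a tie or if there are fewer than $R$ of them.

Fix a deterministic strategy for Team 1. Let $\mathcal L$ be the event that the final state is not $\dagger$, $G=1$, and the guess is wrong.

*Step 1: Communicating the token does not pay.* Fix the past and all components of the current state except $K_t$. The signal is then a function of $K_t$. The echo is a function $e$ of the signal, and $e$ is determined by the public history.

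Call the period *risky* if a token is present and the echo differs from the key for at least one value of the key. Let $\mathcal B$ be the event that some period is risky. Whether $t$ is the first risky period does not depend on $K_t$. Thus $\dagger$ is reached with probability at least $\mathbb P(\mathcal B)/2$, and it is never reached outside $\mathcal B$. Consequently
$$J\ge\tfrac12\mathbb P(\mathcal B)+\tfrac12\mathbb P(\mathcal B^c\setminus\mathcal L)=\tfrac12-\tfrac12\mathbb P(\mathcal B^c\cap\mathcal L).\tag{3}$$

In a period that has a token and is not risky, $e$ is a bijection and the signal equals $e^{-1}(K_t)$. Define a modified process in which rule 1 is disabled and the signal is overridden whenever a token is present. The new signal is $e^{-1}(K_t)$ if $e$ is a bijection, and $K_t$ otherwise. Driven by the same noise, the two processes coincide on $\mathcal B^c$. Hence $\mathbb P(\mathcal B^c\cap\mathcal L)\le\mathbb P'(\mathcal L)$, where $\mathbb P'$ refers to the modified process.

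*Step 2: Tests are informative.* In the modified process, the value of a token affects nothing before it is tested or removed. We may therefore postpone drawing its value until that moment.

At a test, the token has distribution $\mu_\lambda$ for a false literal $\lambda$, whereas the tested literal is true. By (2), $\theta Y_t$ has conditional mean at least $\eta$ given everything drawn so far, including $\theta$.

Let $W_\ell$ equal $\theta Y_t$ at the $\ell$th test, and put $W_\ell=1$ if that test never occurs. Then $\mathbb E'[W_\ell\mid W_{1:\ell-1}]\ge\eta$. The Azuma–Hoeffding inequality gives
$$\mathbb P'(W_1+\dots+W_R\le0)\le e^{-R\eta^2/2}=e^{-5}.$$
On $\mathcal L$, either this sum is nonpositive or one of the first $R$ tests set the flag. Thus $\mathbb P'(\mathcal L)\le e^{-5}+pR<0.02$. Now apply (3). ∎

### C. Team 1's Strategy

A *secret-index strategy* uses shared randomness as follows. In each round, the teammates draw a fresh uniform index $I\in\{1,\dots,n\}$. The signaler sends $K_t$, except in assignment period $I$, when it sends $1-K_t$. The defender always echoes the signal. Its other moves may depend on the public history, the indices and its own coins. It never names any literal other than the false literal of $x_I$.

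Under such a strategy, the token is drawn in assignment period $I$ and $\dagger$ is never reached. Each signal is a fair bit, independent of the indices and of earlier play.

**Lemma 4.** *Fix an attacker strategy and a secret-index strategy. Suppose that each round contains a test with probability at least $\rho$, conditionally on earlier rounds. If $N\ge4/(p\rho)$, then the attacker's guarantee is at most $0.26$.*

*Proof.* Every test has $\lambda'=\lambda$, and each token affects at most one observation. By (2), this observation is a fair sign for either value of $\theta$. The team's strategy does not use $\theta$ or the token values. Hence the flag and the final guess are jointly independent of $\theta$, and
$$J=\tfrac14+\tfrac14\mathbb P(G=0)\le\tfrac14+\tfrac14(1-p\rho)^N\le\tfrac14+\tfrac14e^{-4}<0.26.$$
Some realization of the team's randomness gives a deterministic reply with at most this cost. ∎

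## Appendix III. Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

Let $k=\lfloor(d-25)/8\rfloor$ and $N=16/p$. Apply Appendix II to the true formula
$$\Phi=\forall x_1\cdots\forall x_n\ \bigwedge_{i=1}^n(x_i\vee\neg x_i\vee x_i).$$
Lemma 3 gives $S^l\ge0.49$.

Consider an attacker that uses at most $n/8$ bits. Team 1 plays the following secret-index strategy. The defender assigns independent fair values to the variables. It names the false literal of $x_I$ in clause $I$ and passes in all other clauses.

Condition on earlier rounds, and let $\Sigma$ be the attacker's register after the assignment periods. The assignment and $\Sigma$ are jointly independent of $I$. On the event $I=i$, the attacker's further inputs before its choice in clause $i$ consist of fresh fair signals, their echoes, passes, zero observations and its own moves. This choice is therefore a randomized function of $\Sigma$.

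A test occurs exactly when the attacker names the false literal in clause $I$. By Lemma 2, this has probability greater than $1/4$. Lemma 4 bounds the guarantee by $0.26$.

Since $R=160k^2q^4$, the horizon is $2nN+1=O(n^{1+4/k})$. Given a large $T$, take the largest $n$ for which the game fits, and add idle periods and unreachable states as needed. Then $n=\Omega(T^{k/(k+4)})$. Finally, $8k+32\ge d$ implies $k/(k+4)\ge1-32/d$. ∎

### B. Proof of Theorem 3

*Hardness.* Deciding the truth of a quantified 3-CNF formula is PSPACE-complete [17]. Given $\Phi$, use Appendix II with $k=1$ and $N=4n/p$. The game has 33 states and can be written down in polynomial time. If $\Phi$ is true, Lemma 3 gives $S^l\ge0.49$.

Suppose that $\Phi$ is false. Team 1 uses a secret-index strategy in which the defender sets the universal variables according to a winning strategy, without using $I$. In the first falsified clause, the defender names the false literal of $x_I$ if it appears there. It passes in all other cases.

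When the attacker chooses a literal in this clause, its information is independent of $I$. It must name the false literal of some variable, and this variable is $x_I$ with probability $1/n$. Lemma 4 with $\rho=1/n$ gives $S^l\le0.26$.

*Polynomial space.* Fix grids of mesh $\delta$ for beliefs and for the attacker's prescriptions. Rounding all prescriptions of a strategy changes its guarantee by $O(\delta T)$. We may thus restrict attention to strategies with prescriptions on the grid.

A *table* assigns a multiple of $\delta$ in $[0,1]$ to each grid belief. Define the table $\psi_g$ of a continuation strategy recursively from (1), starting from the zero table at time $T+1$. Replace $\phi_{g_z}(\pi_z)$ by the entry of $\psi_{g_z}$ at the rounding of $\pi_z$, and round the result down. The minimum ranges over the finitely many deterministic prescriptions $\beta$, which suffice in (1). By the Lipschitz bound, $\psi_g$ is within $2\delta T$ of $\phi_g$ on the grid.

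To decide whether a table arises at time $t$, enumerate $\gamma$ and all tuples of $|\mathcal Z|$ tables. Check that they produce the given table, and check recursively that each arises at time $t+1$. The recursion has depth $T$, and each level uses polynomial space.

Among the tables arising at time 1, take the largest entry at the rounding of $\pi_1$. It is within $O(\delta T)$ of $S^l$. Choose $\delta$ to be a small multiple of $\epsilon/T$. ∎

## Appendix IV. Proof of Theorem 4

### A. The Cases $b=1$ and $b\ge d$

If $b=1$, the signaler has no choice and the other two players have the same information. The CIB update does not depend on their prescriptions, so Proposition 1 applies to the attacker.

Suppose that $b\ge d$. Let $\widehat{\mathscr H}$ be the game without signals in which the defender sees the state, and let $\widehat S$ be its lower value. An attacker strategy for $\widehat{\mathscr H}$ can be used in the signaling game by ignoring the signals. Its guarantee does not decrease, because an informed defender can simulate the team. Thus $S^l\ge\widehat S$.

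Conversely, take any attacker strategy in the signaling game. Feeding it independent uniform signals gives a strategy for $\widehat{\mathscr H}$, which has a reply of cost at most $\widehat S$. Team 1 can implement this reply by sending $X_t$ plus a fresh shared uniform pad modulo $b$. By Remark 1, $S^l\le\widehat S$.

In $\widehat{\mathscr H}$, a best reply solves a Markov decision process and can be chosen optimal for all initial states at once. So each $\phi_g$ is linear, with coefficients in $[0,1]$. Lemma 1 applies with $H=d\log_2\lceil1/\delta\rceil$, $L=1$ and $\delta=\epsilon/T$. This proves (i).

### B. An Auxiliary Game with Paid Observations

For (ii), we first consider a game between the defender and the attacker alone. Let $n\ge2$, and in this appendix put $\eta=1/(16n^2)$. There is a hidden sign, initially uniform. At the start of any period $t$, the defender may *look* at the sign at a price $p_t$, specified below. The attacker sees neither the look nor its result.

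*Phase 1* has $n$ periods. At the end of period $t$, a fair public sign $Y_t$ is drawn. With probability $1/(t+1)$, the hidden sign is then replaced by a fresh sign with mean $\eta Y_t$. After this phase it stays fixed. Let $\xi$ be $n+1$ times its final value.

*Phase 2* has one period for each $h\in\mathcal D=\{\pm\frac12,\dots,\pm(n-\frac12)\}$. The defender publicly answers $u\in\{\pm1\}$, at cost $|h|-u(\xi-h)$.

*Phase 3* has one period for each $e$ in
$$\mathcal E=\{j+\eta(\ell+\tfrac12):\ j,\ell\in\mathbb Z,\ |j|\le n,\ -n\le\ell<n\}.$$
The attacker answers $a\in\{\pm1\}$, at cost $\kappa a(\xi-e)$, where $\kappa=1/(8(n+1)|\mathcal E|)$. The total horizon is $O(n^2)$.

Put $Q_i=\sum_{t=i}^nY_t$ and $Q_0=Q_1$. The sign present at the start of period $i$ survives Phase 1 with probability $i/(n+1)$. Each period $t$ contains the last replacement with probability $1/(n+1)$. So if the last look in Phase 1 occurs in period $i$ and shows $s$, the defender's conditional mean of $\xi$ after that phase is
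$$w=si+\eta Q_i.\tag{4}$$
If there is no look, (4) holds with $i=0$. In all cases $|w-si|\le1/(16n)$.

Call an answer *correct* if it is the sign of $w-h$ in Phase 2, or of $w-e$ in Phase 3. Define
$$\Psi_1(w)=\sum_{h\in\mathcal D}(|w-h|-|h|),\qquad\Psi_2(w)=\kappa\sum_{e\in\mathcal E}|w-e|,\qquad\Psi=\Psi_1-\Psi_2.$$
When all answers are correct, Phases 2 and 3 have conditional expected cost $-\Psi(w)$. These functions are even. For $w$ as in (4),
$$\Psi_1(w)=i^2+2i(|w|-i),\qquad0\le\Psi_2(w)\le\tfrac14.$$

For $1\le i\le n$, set $p_i=\mathbb E\,\Psi(i+\eta Q_i)$. Then $p_i\in[i^2-\frac14,i^2]$, and so
$$p_i\ge\tfrac34,\qquad|p_i-\Psi(\pm i+\eta Q_i)|\le\tfrac38.\tag{5}$$
For $t>n$, set $p_t=2B$, where $B$ is a polynomial bound on the absolute total cost of the answers.

**Lemma 5.** *Let $\Gamma=\kappa\eta/32$.*

*(a) The attacker can guarantee expected cost at least $0$, even if only the first of the looks after Phase 1 is charged.*

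*(b) Suppose that the defender looks only in a uniform period $I\in\{1,\dots,n\}$ and answers correctly. Against an attacker using at most $n/8$ bits, the expected cost is at most $-\Gamma$.*

*Proof.* (a) Correct answers in Phase 2 identify the integer $si$. The attacker decodes this integer, computes (4), and answers accordingly. If decoding fails, it always answers $+1$.

A look after Phase 1 costs at least as much as any change in the answers can save, so we may assume that there is none. An incorrect answer by the defender raises the conditional expected cost by $2|w-h|\ge1/2$. All incorrect answers by the attacker together lower it by at most $2\Psi_2(w)\le1/2$. The attacker is correct whenever the defender is. So the expected total cost is at least the expectation of
$$\Lambda=(\text{sum of the prices paid})-\Psi(w).$$

If there is no look, then $\Lambda=\Psi_2(w)\ge0$. Otherwise, let the *first* look occur in period $i$ and show $s$. We claim that
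$$\Lambda\ge p_i-\Psi(si+\eta Q_i).$$
With one look this is an equality. With several, (5) shows that the left side is at least $3/4-3/8$ and the right side is at most $3/8$.

At the time of the first look, $Y_i,\dots,Y_n$ have not yet been drawn. By symmetry and the definition of $p_i$, the right side has conditional mean zero. Hence $\mathbb E\Lambda\ge0$.

(b) If the attacker always answered correctly, the expected cost would be zero. Each incorrect answer lowers the conditional expected cost by $2\kappa|w-e|\ge\kappa\eta$. It suffices to show that some answer is incorrect with probability at least $1/32$.

Let $\Sigma$ be the register after Phase 1. For each $i$, simulate the attacker from $\Sigma$ using the defender's answers for the integer $+i$. Its answers at the thresholds near $i$ give an estimate $\widehat Q_i$, which equals $Q_i$ if they are all correct. Let $\bar e$ be the average over $i$ of $\mathbb P(\widehat Q_i\ne Q_i)$.

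With $\widehat Q_{n+1}=0$, the differences $\widehat Q_i-\widehat Q_{i+1}$ estimate the signs $Y_i$ with average error at most $2\bar e$. Lemma 2 gives $\bar e>1/8$.

The pair $(\Sigma,Y_{1:n})$ is independent of $I$. Given this pair and $I$, the sign seen by the defender has mean of absolute value at most $\eta$. It is therefore $+1$ with probability at least $1/4$. So some answer is incorrect with probability at least $\bar e/4>1/32$. ∎

### C. Implementation with $b+1$ States

We now turn the auxiliary game into a signaling game. It suffices to use $d=b+1$, since unreachable states can be added.

The states are the two signs and $b-1$ *alarms*, numbered $1,\dots,b-1$. In every period, independently of the past, the state is each given alarm with probability $\alpha$. Otherwise it is the current sign, which evolves as above. An alarm resets the sign to $+1$, and answers cost nothing in an alarm state.

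Along with its answer, the defender chooses a *label* in $\{0,\dots,b-1\}$. The prices are replaced by two penalties:

- $p_t/\alpha$, if the state is an alarm and the label is not its number;
- $8np_t$, if the state is a sign and the label is not $0$.

Below, $\operatorname{poly}(n)$ denotes polynomial bounds that do not depend on $\alpha$.

*The unrestricted attacker.* Let the attacker ignore signals and labels and play as in Lemma 5(a). Fix a deterministic best reply in which the signal depends only on the public history and the current state. Run this reply with the alarms switched off, and say that it *looks* whenever its prescription assigns different signals to the two signs. This defines a defender strategy in the auxiliary game.

Consider any look up to and including the first look after Phase 1. Each sign then has conditional probability at least $1/(8n)$. This follows from the uniform prior in period 1, and from the most recent opportunity for replacement afterwards. There are two cases.

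1. One of the signs leads to a nonzero label, and so incurs the penalty $8np_t$.
2. Two distinct signals lead to label $0$. Only $b-2$ signals remain, so some alarm's label is never used. That alarm has probability $\alpha$ and incurs the penalty $p_t/\alpha$.

In either case, given this history and no earlier alarm, the expected penalty in the signaling game is at least $(1-b\alpha)p_t$. All other penalties are nonnegative, and the probability of any alarm is at most $b\alpha T$. Lemma 5(a) therefore gives
$$S^l\ge-\alpha\operatorname{poly}(n).$$

*The attacker with $n/8$ bits.* The teammates share a uniform $I\in\{1,\dots,n\}$ and independent uniform pads modulo $b$. Outside period $I$, the signaler encodes both signs as $0$ and each alarm by its number. In period $I$, it instead encodes the sign $-1$ as $1$. It always adds the pad before transmitting.

The defender removes the pad and uses the result as its label, except that in period $I$ it gives label $0$ to code $1$. In Phase 2 it gives the correct answers for the sign received in period $I$. In other phases its answer is constant.

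The only penalty comes from alarm 1 in period $I$, and its expectation given $I$ is exactly $p_I$. If there are no alarms, all labels are zero and the signals are independent uniform noise. Play is then as in Lemma 5(b). By Remark 1, the attacker's guarantee is at most
$$-\Gamma+\alpha\operatorname{poly}(n).$$

Since $\Gamma=\Omega(n^{-5})$, an inverse-polynomial $\alpha$ makes both error terms at most $\Gamma/4$. Every attacker using at most $n/8$ bits then falls short of $S^l$ by at least $\Gamma/2$.

All costs are polynomially bounded. Shifting and scaling them to satisfy Assumption 1 therefore leaves an inverse-polynomial gap. For any large $T$, choose $n=\Theta(\sqrt T)$ and add idle periods. This proves (ii). ∎
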